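# The Price of Not Choosing a Penalty: Sharp Bounds for Relaxed Fair Regression in Aware and Unaware Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxing demographic parity requires choosing a penalty. Generali Lince et al. (2026) characterized the optimal predictors for the Total Variation and Wasserstein-2 penalties, and argued that the two express different views of fairness. We determine what it costs to satisfy both. Suppose that the regression function is bounded and that a budget on each penalty can be met separately at excess risk $r$. Under *unawareness*, one predictor meets both budgets at excess risk $O(\sqrt r/\log(1/r))$. We prove a matching lower bound, which holds even if both budgets may be exceeded by any constant factor. Under *awareness*, the sharp order is $r^{2/3}$, and any constant slack reduces it to $r$. Finally, we construct problems where either penalty can be almost eliminated almost for free, while no method reduces both at a better rate than a coin flip between no correction and exact parity.

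## 1 Introduction

Demographic Parity (DP) asks that predictions be independent of a sensitive attribute. Since exact DP can be expensive, one often settles for a budget on some measure of unfairness. The usual measures vanish on the same predictors, but they can rank approximately fair predictors very differently.

Generali Lince, Divol, Flamary, Gaucher and Loiseau [1] solved the relaxed problem for two measures, the Total Variation (TV) and the squared Wasserstein-2 distance. Their method, FAUST, applies whether the attribute is available at prediction time (*awareness*) or not (*unawareness*). They interpret TV as sufficientarian and $\mathcal W_2^2$ as egalitarian. Yet in their experiments the Wasserstein predictor also performs well in TV. This suggests a possible improvement of their results: a single predictor that is nearly optimal for both penalties. We determine how far such an improvement can go.

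**Related works.** Exact DP is solved by optimal transport (OT) under awareness [2, 3] and under unawareness [4]. The aware Wasserstein trade-off is computed in [5], and [1] adds the TV penalty and the unaware setting. Other recent relaxations include [6, 7]. To our knowledge, the cost of imposing a TV and a Wasserstein budget together has not been bounded before.

The closest observation is due to Gordaliza et al. [8]. They showed that the geometric repair of [9] may fail to reduce TV, and proposed *random repair*, the coin flip mentioned above. The impossibility theorem of [10] concerns different fairness criteria, whereas our two budgets relax the same criterion.

Our proofs use three classical ideas: the decomposition of a flow into paths [11], logarithmic averaging over scales, and the book-shifting example of OT.

**Outline and contributions.** Section 2 states the results, Section 3 gives the constructions, and the appendices contain the proofs.

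- **A sharp law under unawareness.** The worst-case price of two budgets has order $\sqrt r/\log(1/r)$, with or without slack (Theorem 1).
- **A sharp law under awareness.** With slack $L$, the order is $\min\{r^{2/3},\,Lr/(L-1)\}$ (Theorem 2).
- **Optimality of random repair.** Relative to the price of exact parity, its guarantee cannot be improved (Theorem 3).

**Notation.** For finite measures of equal mass, $\mathrm{OT}_c$ is the optimal transport cost for $c$. We write $c_0(y,y')=\mathbf 1_{y\ne y'}$ and $c_2(y,y')=(y-y')^2$. Subscripts $\pm$ denote positive and negative parts. Constants $c,C>0$ are absolute, and $c_L,C_L>0$ depend only on $L$.

## 2 Relaxed fair regression with two penalties

### 2.1 Existing results for a single penalty

An *instance* is a law of $(X,S,Y)$ with $X\in\mathbb R^d$, $S\in\{+,-\}$, priors $p^\pm>0$, and $\eta(X)=\mathbb E[Y\mid X]\in[0,1]$. It is *aware* if $S$ is a function of $X$. Let $\chi$ be the law of $X$ and $\chi^\pm$ its law given $S=\pm$. Set
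$$\Delta(x)=\frac{\mathbb P(S=+\mid X=x)}{p^+}-\frac{\mathbb P(S=-\mid X=x)}{p^-},\qquad \sigma^\pm=\Delta_\pm\,\chi .$$
Then $\sigma^+-\sigma^-=\chi^+-\chi^-$. We call an individual $x$ positive or negative according to the sign of $\Delta(x)$, and we call $a(x)=|\Delta(x)|$ its *confidence*. Moving a unit of $\sigma^\pm$-mass by $\delta$ costs $\delta^2/a$ in squared error.

Predictors may be randomized. For a predictor $f$, let $\nu_f^\pm$ be the images of $\sigma^\pm$ under $f$. The excess risk and the two penalties of [1] are
$$R(f)=\mathbb E(f-\eta)^2,\qquad T(f)=\mathrm{OT}_{c_0}(\nu_f^+,\nu_f^-),\qquad U(f)=\mathrm{OT}_{c_2}(\nu_f^+,\nu_f^-).$$
Thus $T(f)$ is the mass of $(\nu_f^+-\nu_f^-)_+$. Let $W(f)$ be the squared Wasserstein-2 distance between the laws of $f$ in the two groups. Leaving their common mass in place shows that $W\le U$.

FAUST minimizes $R+\lambda T$ or $R+\lambda U$ by solving one OT problem, under the following assumption [1, Propositions 1 and 2].

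**Assumption 1.** For every measurable $F$, $\;\mathbb P\big(\eta(X)=F(\Delta(X)),\ \Delta(X)\neq0\big)=0$.

### 2.2 The price of two budgets

The price of the budgets $(t,u)$ is
$$\mathsf P(t,u)=\inf\{R(f):\ T(f)\le t,\ U(f)\le u\}.$$
The trade-offs studied in [1] correspond to $\mathsf P(t,\infty)$ and $\mathsf P(\infty,u)$. For a *slack* $L\ge1$, define
$$\Gamma^{\rm u}_L(r)=\sup\{\mathsf P(Lt,Lu):\ \mathsf P(t,\infty)\le r,\ \mathsf P(\infty,u)\le r\},$$
where the supremum is over all instances and all budgets. Define $\Gamma_L^{\rm a}(r)$ in the same way over aware instances.

The next lemma shows that our bounds also hold in the setting of [1], with deterministic predictors and Assumption 1.

**Lemma 1.**

1. *Under Assumption 1, every predictor can be replaced by a deterministic one with the same $\nu^\pm$ and no larger risk.*
2. *In any instance, replace $X$ by $(X,\zeta)$ and $\eta$ by $(1-\delta)\eta+\delta\zeta$, where $0<\delta<1$ and $\zeta$ is independent and uniform on $[0,1]$. The new instance satisfies Assumption 1. A predictor for either instance is a predictor for the other, with the same $T,U,W$ and with $\sqrt R$ changed by at most $\delta$.*

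### 2.3 New results for two penalties

**Theorem 1 (Unawareness).** *For all $L\ge1$ and $0<r\le1/2$,*
$$c_L\,\frac{\sqrt r}{\log(1/r)}\ \le\ \Gamma_L^{\rm u}(r)\ \le\ C\,\frac{\sqrt r}{\log(1/r)} .$$
*The lower bound persists if the joint constraint $U\le Lu$ is weakened to $W\le Lu$.*

**Theorem 2 (Awareness).** *For all $L\ge1$ and $0<r\le1/2$, with the convention $1/0=\infty$,*
$$c\,\min\Big\{r^{2/3},\frac{Lr}{L-1}\Big\}\ \le\ \Gamma_L^{\rm a}(r)\ \le\ C\,\min\Big\{r^{2/3},\frac{Lr}{L-1}\Big\}.$$

| | Unaware setting | Aware setting |
|---|---|---|
| **Exact budgets** ($L=1$) | $\sqrt r/\log(1/r)$ | $r^{2/3}$ |
| **Fixed slack** ($L>1$) | $\sqrt r/\log(1/r)$ | $r$ |

*Table 1: Order of the worst-case price of two budgets that each cost $r$.*

We next compare with exact parity. Write $T_0=T(\eta)$, $U_0=U(\eta)$ and $R_\infty=\mathsf P(0,0)$. Random repair [8] predicts $\eta$ with probability $\theta$ and uses an exactly fair predictor otherwise. Hence, in every instance,
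$$\mathsf P(\theta T_0,\theta U_0)\le(1-\theta)R_\infty,\qquad 0\le\theta\le1. \tag{1}$$

**Theorem 3 (Random repair is optimal).** *For every $\varepsilon\in(0,1)$, there is an instance satisfying Assumption 1, with $T_0,U_0,R_\infty>0$, such that*
$$\mathsf P(\varepsilon T_0,\infty)\le\varepsilon R_\infty,\qquad \mathsf P(\infty,\varepsilon U_0)\le\varepsilon R_\infty,$$
*while every predictor with $W(f)\le U_0/\varepsilon$ satisfies*
$$\frac{R(f)}{R_\infty}+\frac{T(f)}{T_0}\ge1-\varepsilon. \tag{2}$$
*In particular, (1) is tight up to $\varepsilon R_\infty$ for all $\theta$ at once.*

### 2.4 Consequences for the two philosophies

**The penalties can be reconciled.** Take the two FAUST predictors, each with risk at most $r$. By Theorem 1, some predictor is at least as fair as each of them in that predictor's own penalty, and its risk tends to zero with $r$. This requires no lower bound on $|\Delta|$, on the priors, or on any density.

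**Neither penalty can replace the other.** Consider the instance of Theorem 3 with $\varepsilon<1/3$. Every minimizer of $R+\lambda U$ has $U\le U_0$. By (2), its TV trade-off is essentially no better than random repair. Conversely, the minimizer of $R+\lambda T$ with $\lambda=R_\infty/T_0$ makes the left side of (2) at most $2\varepsilon$. It must therefore *increase* the Wasserstein disparity $W$ by a factor greater than $1/\varepsilon$.

## 3 Constructions

### 3.1 Reconciling two predictors

Let $f_0,f_2$ have risk at most $r$, with $T(f_0)\le t$ and $U(f_2)\le u$. Clipping to $[0,1]$ increases none of $R,T,U$, so we assume that both take values in $[0,1]$. Appending their random seeds to $X$, we also assume that they are deterministic.

**Links and paths.** Let $\pi$ be a coupling of $\sigma^+$ and $\sigma^-$ that attains $U(f_2)$. We call a pair $(x^+,x^-)$ a *link*, with *tail* $f_0(x^+)$ and *head* $f_0(x^-)$. Write
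$$a^\pm=a(x^\pm),\qquad \ell=|f_0(x^+)-f_0(x^-)|,\qquad \ell'=|f_2(x^+)-f_2(x^-)|.$$
A *path* is a finite sequence of links in which each head equals the next tail.

**Lemma 2.** *There is a measure $\mathbb Q$ on paths, of mass $T(f_0)$, whose link-counting measure $\pi'=\int\sum_{e\in\gamma}\delta_e\,d\mathbb Q(\gamma)$ satisfies $\pi'\le\pi$. Under $\pi-\pi'$, tails and heads have the same distribution.*

A path contributes at most one unit to $T$, whatever its length. We can therefore reduce $U$ safely by shortening paths from their ends.

**Blocks.** Given a path, start from a power of two $A$ such that all its confidences are below $2A$. Repeat the following steps until nothing remains.

1. Remove the suffix starting at the first link with $a^+\ge A$, if there is one.
2. From what remains, remove the prefix ending at the last link with $a^-\ge A$, if there is one.
3. Call the removed pieces *blocks of level $A$*, then halve $A$.

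All confidences in a block of level $A$ are below $2A$. Moreover, the links whose level is below any given threshold form a single, possibly empty, subpath.

To *close* a block is to change its predictions so that its positive and negative individuals have the same multiset of values. The *cost* is the sum over its individuals of $(\text{displacement})^2/a$.

**Lemma 3.** *Let $B$ be a block of level $A$, and set $\Lambda_B=\sum_B\ell^2$ and $w_B=\sum_B(1/a^++1/a^-)$. For every $K>1$, the block can be closed at cost at most*
$$\frac{2K\Lambda_B}{A}+\frac{3}{\log K}\sqrt{\frac{\Lambda_Bw_B}{A}} .$$

**Final predictor.** Give each link of level $A$ the value $\theta=\min(1,\mu A)$. In integrals against $\pi'$, each link carries the level it has in its path. By continuity, we can choose $\mu\in[0,\infty]$ so that
$$\int\theta\,\ell^2\,d\pi'=\int(\ell^2-\ell'^2)_+\,d\pi' . \tag{3}$$
Set $\theta_0=r^{1/3}$ and $K=r^{-1/12}$. On each path, draw $\zeta$ uniformly in $[0,1]$ and close the blocks with $\theta\ge\max(\zeta,\theta_0)$. All other individuals keep the value $f_0$. Call the resulting predictor $g$, and output $f=(1-\theta_0)g$.

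### 3.2 Hard instances

**Chains.** Fix nodes $x_0<\dots<x_M$ with confidences $a(x_i)\in(0,2]$. Link $i$ consists of a positive individual at $x_{i-1}$ and a negative individual at $x_i$. An individual at $x$ has $\eta=x$, $\Delta=\pm a(x)$ and weight $1/a(x)$.

Let $\chi$ be the measure given by these weights, and set $\mathbb P(S=+\mid X)=\frac12+\frac\Delta4$. Then $p^\pm=\frac12$, the function $\Delta$ is as prescribed, and $\chi^\pm\le2\chi$. Every individual has $\sigma^\pm$-mass one, so $T(\eta)=1$. The chain is aware when $a\equiv2$.

We compute in these units. To obtain an instance, we divide the weights by their sum $Z$ and the lengths by any $H\ge x_M-x_0$, and translate into $[0,1]$. This divides $T$ by $Z$ and divides $R,U,W$ by $ZH^2$.

**The gated chain.** Fix integers $N\ge1$ and $1\le n\le k$, with $k\ge3$. For each $0\le j<N$, we place:

- a *gate* at $5j+1$, which is not a node;
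- the nodes $5j+1\pm\sqrt{i/k}$ for $1\le i\le k$, which span the *gate zone* $[5j,5j+2]$;
- the nodes $5j+2+3i/n$ for $0\le i\le n$, which span the *plain* $[5j+2,5j+5]$.

The confidence is $a(x)=\min\{1,\operatorname{dist}(x,\text{gates})^2\}$, so carrying any individual across a gate costs at least one.

For large $k$, nearly all of $U$ comes from the plains, where the links are cheap to close. But closing them cuts the chain into $N$ pieces and multiplies $T$ by $N$. The following lemma shows that this conflict cannot be avoided.

**Lemma 4.** *On the gated chain, every predictor satisfies*
$$N\le R+T+\sqrt{12NnW}+2W .$$

**The tapered chain.** This chain has $a\equiv2$ and $n$ links, of lengths $g_i=\min(i,n+1-i)$. Thus $U_0=\sum_ig_i^2\ge n^3/12$.

**Lemma 5.** *On the tapered chain, every predictor satisfies*
$$U_0-U\le 2U_0(T-1)_++12R+4\sqrt{nR}.$$

## 4 Limitations and perspectives

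We have determined the worst-case price of imposing both penalties of [1], in both settings. Three limitations remain. First, the results concern population quantities and two groups, and we do not study how to estimate the reconciled predictor. Second, the unaware upper bound uses the penalty $U$ of [1]. We do not know whether it holds when $W$ replaces $U$ throughout. Third, Theorem 1 is sharp in $r$ for each fixed $L$, but we have not determined its dependence on a growing slack.

## Appendix A. Proofs for the unaware setting

**Conventions for the proofs.** We use the fact that the monotone coupling is optimal for $c_2$ on the line [12, Chapter 2]. In the upper bounds we may assume that $f_0,f_2$ exist as in Section 3.1, by proving the bound for $r'>r$ and letting $r'\downarrow r$.

For a link, put $\rho=\sum_{s\in\{+,-\}}(f_0-f_2)^2(x^s)/a^s$. The Cauchy–Schwarz inequality and the definition of $\sigma^\pm$ give
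$$(\ell-\ell')^2\le(a^++a^-)\rho,\qquad \int\rho\,d\pi\le\mathbb E(f_0-f_2)^2\le4r,\qquad \int\Big(\frac1{a^+}+\frac1{a^-}\Big)d\pi\le1. \tag{4}$$

### A.1 Proof of Lemma 1

The law of $\eta$ given $\Delta=d$ is atomless for almost every $d\neq0$. Otherwise, for some rational $q$, its $q$-quantile $F(d)$ would be an atom on a set of $d$ of positive probability, contradicting Assumption 1.

On $\{\Delta=d\}$ with $d\ne0$, apply to $\eta$ the monotone map sending its conditional law to that of the given predictor. On $\{\Delta=0\}$, predict $\eta$. This preserves $\nu^\pm$ and does not increase the risk, which proves part 1.

For part 2, the new regression function is atomless given $X$, and it differs from $\eta$ by at most $\delta$. The function $\Delta$ is unchanged, and $\zeta$ can be treated as part of the random seed. ∎

### A.2 Proof of Lemma 2

Under $\pi$, tails and heads have distributions $\nu^+=\nu^+_{f_0}$ and $\nu^-=\nu^-_{f_0}$. Let $q=d(\nu^+\wedge\nu^-)/d\nu^-$.

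Start a random walk with initial measure $(\nu^+-\nu^-)_+$. From a point $y$, draw a link from $\pi(\cdot\mid\text{tail}=y)$, move to its head $y'$, and continue with probability $q(y')$. Let $\mathbb Q$ be the resulting measure on walks, and let $\pi_j$ be the distribution of the $j$-th link.

Suppose that the distributions of the first $j$ tails sum to at most $\nu^+$, which holds for $j=1$. Then $\pi_1+\dots+\pi_j\le\pi$, so the distributions of the first $j$ heads sum to at most $\nu^-$. Those of tails $2,\dots,j+1$ therefore sum to at most $\nu^+\wedge\nu^-$. Adding the first tail proves the hypothesis for $j+1$.

It follows that $\pi'=\sum_j\pi_j\le\pi$. Since $\pi$ is finite, almost every walk stops. The distribution of the endpoints is at most $(1-q)\nu^-=(\nu^+-\nu^-)_-$ and has the same mass, so the two are equal. By telescoping, the tail distribution of $\pi'$ minus its head distribution is $\nu^+-\nu^-$. This proves the claim about $\pi-\pi'$. ∎

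### A.3 Proof of Lemma 3

Let the links of the block go from $y_{i-1}$ to $y_i$, for $1\le i\le m$. Reversing the order and the signs if necessary, we assume that $a_1^+\ge A$. Moving the first positive individual to $y_m$ closes the block at cost at most $1/A$.

For a second way to close it, fix $\tau\le A$. Let $1=i_1<\dots<i_h$ be the indices with $a_i^+\ge\tau$, and set $i_{h+1}=m+1$. Move the positive individual of link $i_j$ from $y_{i_j-1}$ to $y_{i_{j+1}-1}$. The positive values become $y_1,\dots,y_m$, so the block is closed. With $s(\tau)=\sum_{i:\,a_i^+<\tau}\ell_i$, the cost is at most
$$\frac1\tau\sum_{j=1}^h\Big(\ell_{i_j}+\sum_{i_j<i<i_{j+1}}\ell_i\Big)^2\le\frac{2\Lambda_B}{\tau}+\frac{2s(\tau)^2}{\tau}.$$

We now average over $\tau$ on a logarithmic scale:
$$\int_{A/K}^A\frac{s(\tau)}{\sqrt\tau}\,\frac{d\tau}\tau\le\sum_i\ell_i\int_{a_i^+}^\infty\tau^{-3/2}d\tau=2\sum_i\frac{\ell_i}{\sqrt{a_i^+}}\le2\sqrt{\Lambda_Bw_B}.$$
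Hence some $\tau\in[A/K,A]$ gives cost at most $2K\Lambda_B/A+8\Lambda_Bw_B/\log^2K$.

Choose the cheapest of the finitely many rearrangements described above. The inequality $\min(1/A,x+y)\le x+\sqrt{y/A}$ for $x,y\ge0$ gives the stated bound. ∎

### A.4 Proof of the upper bound in Theorem 1

**The predictor is well defined.** The construction assigns a random value to each occurrence of an individual in a path. Integrating over $\mathbb Q$ and adding the untouched part $\pi-\pi'$ gives two measures on pairs (individual, value), with first marginals $\sigma^+$ and $\sigma^-$. Their disintegrations define $g$ on the disjoint sets $\{\Delta>0\}$ and $\{\Delta<0\}$. Since $d\chi=d\sigma^\pm/a$ on these sets, $\mathbb E(g-f_0)^2$ is the expected closing cost integrated over $\mathbb Q$.

**The TV budget.** The value $\theta$ is nondecreasing in the level, so the unclosed links of a path form one subpath. Closed blocks and $\pi-\pi'$ contribute zero to $\nu_g^+-\nu_g^-$. A subpath contributes a difference of two Dirac masses. Therefore $T(f)\le T(g)\le T(f_0)\le t$.

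**The Wasserstein budget.** Couple the two individuals of each unclosed link, and couple all remaining mass at zero cost. A link stays unclosed with probability $1-\theta\mathbf 1_{\theta\ge\theta_0}$. Since $(1-\theta_0)^2\le1-\theta$ when $\theta<\theta_0$, equation (3) gives
$$U(f)\le\int(1-\theta)\ell^2\,d\pi'=\int\min(\ell,\ell')^2\,d\pi'\le u .$$

**The risk.** We first show that
$$\int\frac{\theta^2\ell^2}{A}\,d\pi'\le64r. \tag{5}$$
Let $\theta_*=(\ell^2-\ell'^2)_+/\ell^2\in[0,1]$, with $\theta_*=0$ when $\ell=0$. We have $\theta_*\ell\le2|\ell-\ell'|$ and $a^++a^-\le4A$. By (4), $\theta_*^2\ell^2/A\le16\rho$, so (5) holds with $\theta_*$ in place of $\theta$.

If $\mu<\infty$, then $\theta$ minimizes $z\mapsto z^2/A-2\mu z$ on $[0,1]$. Hence
$$\theta^2/A-2\mu\theta\le\theta_*^2/A-2\mu\theta_* .$$
Integrate against $\ell^2d\pi'$. The linear terms cancel by (3), and (5) follows. If $\mu=\infty$, then (3) forces $\theta=\theta_*=1$ almost everywhere on $\{\ell>0\}$, and (5) holds as well.

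Now apply Lemma 3 to each block. For its first term, use $\theta\mathbf 1_{\theta\ge\theta_0}\le\theta^2/\theta_0$. For its second term, use Cauchy–Schwarz over blocks and paths. Together with (4) and (5), this yields
$$\mathbb E(g-f_0)^2\le\frac{2K}{\theta_0}\,64r+\frac{3}{\log K}\sqrt{64r}\,\Big(\int\sum_Bw_B\,d\mathbb Q\Big)^{1/2}\le128\,r^{7/12}+\frac{288\sqrt r}{\log(1/r)} .$$
Finally, $g$ takes values in $[0,1]$, so
$$R(f)\le3\big(r+\mathbb E(g-f_0)^2+\theta_0^2\big)\le C\frac{\sqrt r}{\log(1/r)}.\qquad∎$$

### A.5 Proof of Lemma 4

We may assume that $R\le N$. Let $\phi(y)$ be the number of gates in $(-\infty,y]$. If $x$ is a node and $|\phi(y)-\phi(x)|=h\ge1$, then
$$|y-x|\ge\sqrt{a(x)}+5(h-1)\ge h\sqrt{a(x)}.$$
Hence $|\phi(y)-\phi(x)|\le(y-x)^2/a(x)$ for every $y$. Since $\int\phi\,d(\nu_\eta^--\nu_\eta^+)=N$, summing over individuals gives
$$\int\phi\,d(\nu_f^--\nu_f^+)\ge N-R .$$

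Let $E=\bigcup_{j=0}^{N-1}[5j+3,5j+4]$, and let $\psi(y)$ be the length of $E\cap(-\infty,y]$. Then $0\le\phi-\psi\le1$, so
$$\int\psi\,d(\nu_f^--\nu_f^+)\ge N-R-T. \tag{6}$$

Let $E'$ be the set of points within distance $1/2$ of $E$. For all $y,y'$,
$$|\psi(y')-\psi(y)|\le|y'-y|\,\mathbf 1_{E'}(y)+2(y'-y)^2 .$$
The signed measure in (6) is also the difference of the two group laws of $f$. Integrating the last inequality against their optimal coupling bounds the left side of (6) by
$$\sqrt{W\,\chi^+(f\in E')}+2W .$$

The individuals in the interiors of the plains have total weight at most $2Nn$. Any other individual must move by at least $1/2$ to reach $E'$, so the weight that does so is at most $4R$. Thus $\chi^+(f\in E')\le2(2Nn+4R)\le12Nn$. ∎

### A.6 Proof of the lower bound in Theorem 1

In a gate zone, the central link has squared length $4/k$. The link between the nodes at distances $\sqrt{i/k}$ and $\sqrt{(i+1)/k}$ from the gate has squared length at most $1/(4ik)$. The squared lengths over all gate zones therefore sum to at most
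$$u:=\frac{5N\log k}{k}.$$
Summing the weights $k/i$ in the gate zones and the unit weights in the plains gives $Nk\log k\le Z\le10Nk\log k$.

Let $f_2$ move both individuals of each plain link to the midpoint of that link. Then $U(f_2)\le u$ and $R(f_2)=9N/(2n)$. With $t=1$, we obtain
$$\mathsf P(t,\infty)=0,\qquad\mathsf P(\infty,u)\le\frac{9N}{2n}.$$

Take $N=\lceil4L\rceil$ and $n=\lfloor k/(10^4L\log k)\rfloor$, with $k$ large enough that $n\ge1$. Suppose that $T(f)\le Lt$ and $W(f)\le Lu$. Then $T\le N/4$ and $W\le N/(2000n)$, so Lemma 4 gives $R(f)\ge N/2$.

Normalize with $H=5N$. Both separate prices are then at most $C_L/k^2$, while every such $f$ has risk at least $c_L/(k\log k)$. Choosing $k=\lceil\sqrt{C_L/r}\,\rceil$ proves the bound for $r$ below a threshold depending on $L$. Monotonicity in $r$ extends it to all $r\le1/2$ after decreasing $c_L$. ∎

### A.7 Proof of Theorem 3

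Fix $N\ge1/\varepsilon$ so large that $\sqrt{120/(\varepsilon N)}+20/(\varepsilon N)\le\varepsilon/2$. Let $n\to\infty$, choosing $k\ge n$ so that the quantity $u$ of Appendix A.6 is at most $\varepsilon/n$.

Define $\eta'$ by closing, at their midpoints, the links of all plains except the last. Our instance is the gated chain with regression function $\eta'$. The functionals $T,U,W$ are unchanged. The new risk $R'$ satisfies, for every predictor,
$$\big|\sqrt{R'}-\sqrt R\big|\le\sqrt{9N/(2n)}=o(1). \tag{7}$$
The unclosed links form $N$ disjoint subchains, so $T_0=N$. The coupling given by the links is still monotone, so $9/n\le U_0\le10/n$.

**The price of exact parity.** By Lemma 4, every exactly fair predictor has $R\ge N$. For the converse, put $i_0=\lceil\sqrt k\,\rceil$ and start from $\eta$. In each period $[5j,5j+5]$, move the positive individual at $5j$ to the node $5j+1+\sqrt{i_0/k}$. From that node onward, move the positive individual of each link in the period to the right endpoint of its link. The result is exactly fair, and
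$$\frac RN\le\big(1+\sqrt{i_0/k}\big)^2+\sum_{i\ge i_0}\frac1{4i^2}+\frac9n=1+o(1).$$
By (7), $R_\infty=N+o(1)$.

**The separate prices.** The predictor $\eta$ has $T=1\le\varepsilon T_0$. The predictor $f_2$ has $U\le u\le\varepsilon U_0$. Both have $R'=o(1)$.

**The joint constraint.** If $W(f)\le U_0/\varepsilon\le10/(\varepsilon n)$, then Lemma 4 and the choice of $N$ give $R/N+T/T_0\ge1-\varepsilon/2$. By (7), $R'/R_\infty\ge\min(R/N,1)-o(1)$ uniformly in $f$. This proves (2) for large $n$, and normalization preserves all these ratios.

To obtain Assumption 1, run the argument with $\varepsilon/2$ and apply Lemma 1, part 2. For small $\delta$, the value $T_0$ is unchanged, because distinct atoms are spread over disjoint intervals. The values $U_0$ and $R_\infty$ converge as $\delta\to0$, and $\sqrt{R'}$ changes by at most $\delta$. The claims therefore hold with $\varepsilon$. ∎

## Appendix B. Proofs for the aware setting

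### B.1 Proof of the upper bound in Theorem 2

Let $\omega=p^+p^-$, so that $a^++a^-=1/\omega$ on every link. Put $V=U(f_0)$. If $V\le Lu$, then $f_0$ meets both budgets.

Otherwise, set $\theta=1-u/V>1-1/L$. By (4),
$$\sqrt V\le\|\ell\|_{L^2(\pi)}\le\sqrt u+\sqrt{4r/\omega}.$$
Since $\theta\sqrt V\le2(\sqrt V-\sqrt u)$, we obtain $\theta^2\omega V\le16r$.

Each of the following predictors has $T\le t$ and $U\le(1-\theta)V=u$.

- **Contraction.** The predictor $(1-\theta)f_0$ is at squared distance at most $\theta^2$ from $f_0$.
- **Random repair.** Take a coupling that attains $U(f_0)$. With probability $\theta$, move each coupled pair of values $(y,y')$ to $p^+y+p^-y'$. The squared distance from $f_0$ is $\theta\omega V\le16r/\theta$.

The better of the two has risk at most
$$2r+2\min\Big\{\theta^2,\frac{16r}\theta\Big\}\le2r+2\min\Big\{(16r)^{2/3},\frac{16Lr}{L-1}\Big\}.\qquad∎$$

### B.2 Proof of Lemma 5

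Let $Q^\pm$ be the quantile functions of $\nu_f^\pm$ on $(0,n)$. On $(i-1,i)$, set $\delta^+=Q^+-x_{i-1}$ and $\delta^-=Q^--x_i$, and let $m_i^\pm=\int_{i-1}^i\delta^\pm$. Optimality of monotone couplings gives $D:=\|\delta^+\|_2^2+\|\delta^-\|_2^2\le2R$. Expanding $U=\int(Q^--Q^+)^2$ gives
$$U_0-U\le2\sum_ig_i(m_i^+-m_i^-). \tag{8}$$

We control the right side with a test function for TV. Put $g_0=g_{n+1}=0$ and $v_i=\min(g_i,g_{i+1})$. Let $\psi'$ equal $-v_i$ at $x_i$ and $2g_i$ at the midpoint of link $i$. Let it be linear between these points and zero outside $[x_0,x_n]$. Inside the chain, its slopes have absolute value in $[4,6]$.

Across link $i$, the net increase of $\psi$ lies in $[g_i^2/2,g_i^2]$. Within that link, $\psi$ first falls by at most $g_{i-1}^2/8$, then rises, and finally falls by at most $g_{i+1}^2/8$. Each fall is at most the net increase across the corresponding neighbouring link. Hence
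$$\psi(x_0)\le\psi\le\psi(x_n),\qquad b:=\psi(x_n)-\psi(x_0)\le U_0 .$$
Since $\psi'$ is $6$-Lipschitz, Taylor's formula yields
$$bT\ge\int\psi\,d(\nu_f^--\nu_f^+)\ge b+\sum_i(v_{i-1}m_i^+-v_im_i^-)-3D .$$

Both $v_{i-1}$ and $v_i$ are within $1$ of $g_i$, and $\sum_i(|m_i^+|+|m_i^-|)\le\sqrt{2nD}$. Substituting into (8) gives
$$U_0-U\le2U_0(T-1)_++6D+2\sqrt{2nD}.$$
The bound $D\le2R$ completes the proof. ∎

### B.3 Proof of the lower bound in Theorem 2

Suppose first that $L>7/6$. Take two equally likely groups whose values of $\eta$ are $0$ and $\sqrt{2r}$, and set $t=u=0$. All three prices equal $r/2$, which suffices because $Lr/(L-1)\le7r$.

Now let $L\le7/6$. Set $\theta=\max\{r^{1/3},6(L-1)\}\le1$ and $n=\lceil\theta^{-1/2}\rceil$. On the tapered chain, take $t=1$ and $u=(1-\theta)U_0$.

The predictor $\eta$ meets the TV budget. Shrinking every link about its midpoint by the factor $1-\theta$ meets the Wasserstein budget, at risk $r_1=\theta^2U_0/4$.

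A predictor with $T\le Lt$ and $U\le Lu$ has $(T-1)_+\le\theta/6$ and $U_0-U\ge5\theta U_0/6$. Lemma 5 then gives $\theta U_0/2\le12R+4\sqrt{nR}$. Since $\theta U_0/n\ge1/12$,
$$R\ge\min\Big\{\frac{\theta U_0}{48},\frac{\theta^2U_0^2}{256n}\Big\}\ge\frac{\theta U_0}{3072}=\frac{r_1}{768\,\theta}.$$

It remains to normalize. Here $Z=n$ and $x_n-x_0\le n^2$. With $H=n^2$, the normalized value of $r_1$ is at least $\theta^2/(48n^2)\ge\theta^3/192\ge r/192$. Increase $H$ until it equals $r/192$. Both separate prices are then at most $r$, and
$$\mathsf P(Lt,Lu)\ge\frac{r}{192\cdot768\,\theta}\ge c\,\min\Big\{r^{2/3},\frac{Lr}{L-1}\Big\}.\qquad∎$$
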